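# On the generalization error of partially-connected recurrent neural networks trained with weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partially-connected recurrent neural networks (RNNs) omit the links that a process flowsheet rules out, and are expected to generalize better than fully-connected RNNs. We show that they can instead need exponentially more data. We study wide ReLU RNNs that hold their input for $T$ internal steps and then predict the next process state. They are trained on noise-free data to near-global optimality, with weight decay and unpenalized biases. The process is any fixed smooth series of $N\ge2$ units, each with gain at least 2 from its own manipulated input. The data are sampled uniformly in $d$ continuous variables, at least one of them in the first unit, and possibly some two-level variables.

For large $T$, the correctly structured RNN needs at least $N^{T/4}/\mathrm{poly}(T)$ samples, whatever the weight-decay coefficient. With a small coefficient, the fully-connected RNN needs only $\exp(O(T^{1-1/d}\log T))$. For $d=1$ and two-level manipulated inputs, the second bound is polynomial and the first is sharp up to polynomial factors. Adding $N+1$ step tests removes the exponential cost and, in worst-case prediction error, can give the structured model a superpolynomial advantage.

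*Keywords:* Generalization error; Partially-connected RNN; Weight decay; Sample complexity; Model predictive control

## 1. Introduction

In a series of process units, downstream variables do not affect upstream ones. A partially-connected RNN builds this fact into its weight matrices (Wu et al., 2020). Alhajeri et al. (2023) asked what the restriction does to generalization. Starting from the Frobenius-norm bound of Wu et al. (2021), they argued in their Theorem 1 that, for the same data and hyperparameters, the partially-connected model has the smaller error bound. Their argument supposes that the weights common to the two models are close after training. It also compares upper bounds, which leaves open how the errors themselves compare.

Other results do not settle this question. Norm-based RNN analyses give upper bounds (Chen et al., 2019; Cheng et al., 2024). The lower bounds of Koiran and Sontag (1998) and Fathollah Pour and Ashtiani (2023) concern worst-case distributions and a given number of weights. Warmuth et al. (2020) proved that a sparse feedforward network can outperform dense ones. In the opposite direction, Al-Ghattas (2026) showed that a correct convex constraint can increase the risk of least squares when the noise is large.

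In this work, we compare the actual errors of the two architectures when training penalizes the Frobenius norms that appear in the bound. The data are noise-free, and the process is fixed while the number $T$ of internal steps grows. Under the assumptions of Sections 2 and 3, Table 1 gives the number of samples needed for a small fixed worst-case error. The lower bounds hold for every weight-decay coefficient, and the upper bounds hold for small coefficients. The first two rows also hold for the mean squared error.

**Table 1 – Sample sizes for $N$ units in series.**

| Training data | Fully-connected | Partially-connected |
|---|---|---|
| $d$ continuous variables | $\le e^{O(T^{1-1/d}\log T)}$ | $\ge cN^{T/4}/T^{3/2}$ |
| $d=1$, two-level manipulated inputs | $\le T^{O(1)}$ | $N^{T/4}\,T^{\pm O(1)}$ |
| $N=d=2$, continuous manipulated inputs, plus step tests | between $e^{c\sqrt T}$ and $e^{O(\sqrt T\log T)}$ | $\le T^{O(1)}$ |

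Thus the comparison of Alhajeri et al. (2023) cannot be strengthened to a general comparison of errors. In this setting, correct structure saves at most a subexponential factor in data and can cost an exponential one. To our knowledge, no such separation was known for RNNs.

The mechanism is as follows. An amplifying feedback loop costs about one unit of squared norm. An accurate partially-connected model pays this price in each of its $N$ blocks, whereas one loop suffices to memorize the data. Training therefore chooses memorization. A fully-connected model can share one loop among all the process units, so it can be accurate at nearly the price of one loop.

Two ideas come from work on feedforward networks. Jacot (2023) showed that weight decay makes sufficiently deep networks fit data through an approximately rank-one bottleneck, and that a sample exponential in the depth rules out rank-one minimizers (see also Timor et al., 2023). Parkinson et al. (2024) proved sample-size lower bounds by exhibiting an interpolant that is cheaper than every accurate model. We use both ideas. The additions here are the cost of each block of a structured RNN, the sharing of one loop over time, and the resulting separations and sharp threshold.

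Section 2 describes the systems and Section 3 the RNN models. Section 4 proves the error bounds. Section 5 gives a consequence for model predictive control (MPC), and Section 6 applies the results to two reactors in series.

## 2. Preliminaries

### 2.1. Notation

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The activation $\sigma(a)=\max(a,0)$ acts element-wise. We fix a confidence parameter $\delta\in(0,1)$. Positive constants $c,C$ may change from line to line. They depend only on the process, the experimental design and $\delta$. In particular, they do not depend on $T$, the sample size, the width or the weight-decay coefficient. Throughout, $T$ exceeds a sufficiently large such constant.

### 2.2. Class of systems

We consider $N\ge2$ units in series, with states $\xi_j$ and scalar manipulated inputs $u_j$:

$$\dot\xi_j=F_j(\xi_1,\dots,\xi_j)+G_j(\xi_1,\dots,\xi_j)u_j,\qquad j=1,\dots,N. \tag{1}$$

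An experiment sets the initial state and holds the inputs for one sampling period $\Delta$. The vector $x_j$ consists of $u_j$ and those components of $\xi_j(0)$ that vary between experiments. After scaling, each coordinate is either *continuous*, with range $[-1,1]$, or *two-level*, with range $\{-1,1\}$.

Let $X$ be the range of $x=(x_1,\dots,x_N)$, and let $\mu$ be the uniform distribution on $X$. Let $d_j$ be the number of continuous coordinates of $x_j$, and put $d=\sum_jd_j$ and $d_*=\max_jd_j$. The state at time $\Delta$, in fixed output units, is $\Psi(x)=(\Psi_1(x),\dots,\Psi_N(x))$. By Eq. (1), $\Psi_j$ depends only on $x_1,\dots,x_j$.

### 2.3. Process assumptions

**Assumption 1.** $\Psi$ is $C^\infty$ on a neighborhood of the convex hull of $X$.

**Assumption 2.** If $x,x'\in X$ differ only in $u_j$, then $\|\Psi_j(x)-\Psi_j(x')\|\ge2|u_j-u_j'|$.

**Assumption 3.** $x_1$ has a continuous coordinate, denoted by $z$.

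Assumption 2 fixes the output scale, which matters because weight decay is not scale invariant. If each $\Psi_j$ has a component whose $u_j$-derivative never vanishes, the assumption holds after rescaling the outputs.

## 3. Recurrent neural networks

### 3.1. Fully-connected and partially-connected models

The RNN receives the same input at each of its $T$ steps:

$$h_0=0,\qquad h_t=\sigma(Uh_{t-1}+Wx+b),\qquad f(x)=Vh_T. \tag{2}$$

The hidden state has $N$ blocks of $n$ neurons. A *fully-connected* RNN has arbitrary weights. In a *partially-connected* RNN, $U,W,V$ are block lower triangular, so $f_j$ depends only on $x_1,\dots,x_j$. The *cost* of a network is

$$K=\|U\|_F^2+\|W\|_F^2+\|V\|_F^2. \tag{3}$$

Biases are not penalized, as in Savarese et al. (2019). Remark 2 treats the bias-free model.

### 3.2. Data and training

A *random design* $S$ consists of $m\ge2$ independent points drawn from $\mu$. A design *with step tests* contains $N+1$ further points: a fixed point of $X$ with all $u_j=-1$, and the $N$ points obtained from it by switching one $u_j$ to $1$.

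As in the reactor data set of Alhajeri et al. (2023), the label is the state at the end of the period. For $\lambda>0$, the objective is

$$J=\frac1{|S|}\sum_{x\in S}\|f(x)-\Psi(x)\|^2+\lambda K. \tag{4}$$

**Definition 1.** A network is *trained* if $J$ is within $\lambda/T$ of its infimum over the given architecture. It is an *interpolant* if $f=\Psi$ on $S$.

**Assumption 4.** Both architectures have the same width $n\ge C(m+T)$, with $C$ sufficiently large.

Assumptions 1–4 are in force below. If an architecture contains an interpolant of cost at most $\kappa$, then every trained network of that architecture satisfies

$$K\le\kappa+1/T,\qquad \max_{x\in S}\|f(x)-\Psi(x)\|^2\le|S|\lambda(\kappa+1/T). \tag{5}$$

## 4. Generalization error

### 4.1. General considerations

**Definition 2.** The generalization error and the worst-case error are

$$R(f)=\mathbb E_{x\sim\mu}\|f(x)-\Psi(x)\|^2,\qquad \nu(f)=\max_{x\in X}\|f(x)-\Psi(x)\|.$$

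Note that $R\le\nu^2$. We first bound the sensitivity of a network in terms of its cost. For a partially-connected RNN, let

$$K_j=\|U_{jj}\|_F^2+\|W_{jj}\|_F^2+\|V_{jj}\|_F^2,$$

so that $\sum_jK_j\le K$.

**Lemma 1.**

(a) Every network is Lipschitz with constant $\|V\|\|W\|\sum_{t=0}^{T-1}\|U\|^t$. If $K\le\kappa$ and $\kappa\ge1$, this constant is at most $T\kappa^{(T+1)/2}$.

(b) If a partially-connected RNN has $K_j<1$, and $x,x'$ differ only in $x_j$, then $\|f_j(x)-f_j(x')\|\le K_j\|x-x'\|$.

(c) If a partially-connected RNN has $K_j\ge1$ for all $j$ and $K\le N+\eta$ with $0\le\eta\le1$, then it is Lipschitz with constant $T^Ce^{\eta T/2}$.

**Proof.** (a) The states for two inputs satisfy $\|h_t-h_t'\|\le\|U\|\|h_{t-1}-h_{t-1}'\|+\|W\|\|x-x'\|$. Iterating gives the first claim. The second follows because each matrix has norm at most $\sqrt\kappa$.

(b) The blocks before $j$ have identical states for $x$ and $x'$. The argument of (a) therefore applies to block $j$ alone. With $a=\|U_{jj}\|<1$, it gives the constant

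$$\frac{\|V_{jj}\|\|W_{jj}\|}{1-a}\le\frac{K_j-a^2}{2(1-a)}\le K_j.$$

The last inequality is equivalent to $(a-K_j)^2+K_j(1-K_j)\ge0$.

(c) Each $\|U_{jj}\|$ is at most $a=\sqrt{1+\eta}$, and every matrix block has norm at most $B=\sqrt{N+1}$. Let $e_{j,t}$ be the distance between the states of block $j$ for the two inputs. Then

$$e_{j,t}\le ae_{j,t-1}+B\sum_{i<j}e_{i,t-1}+B\|x-x'\|.$$

Hence $e_t=\sum_jT^{-j}e_{j,t}$ satisfies $e_t\le(a+NB/T)e_{t-1}+NB\|x-x'\|$. It follows that $e_T\le CTe^{\eta T/2}\|x-x'\|$. Finally, $\|f(x)-f(x')\|\le BT^Ne_T$. □

We next construct cheap interpolants from two kinds of components.

**Definition 3.** A *shallow network* is a finite sum $\sum_iv_i\sigma(w_i^\top\zeta+\beta_i)$ with $\|(w_i,\beta_i)\|=1$. Its *size* is $\sum_i\|v_i\|$.

An *amplifier of gain $\Gamma$* for functions $E_1,\dots,E_k:X\to[0,\infty)$ is an RNN without output weights in which $k$ neurons hold $\Gamma_1E_1(x),\dots,\Gamma_kE_k(x)$ at time $T-1$. The factors $\Gamma_i\ge\Gamma$ do not depend on $x$.

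The next lemma is a standard consequence of the Fourier argument of Barron (1993) and Klusowski and Barron (2018).

**Lemma 2.** For every compactly supported $C^\infty$ function $g:\mathbb R^k\to\mathbb R^l$, there is a number $A$ with the following property. At any $p$ points of $[0,1]^k$, $g$ is interpolated by a shallow network of size at most $A$ with at most $pl+1$ neurons.

**Proof.** Fourier inversion gives $g(\zeta)=\int\phi_\omega(\omega^\top\zeta/\|\omega\|)\,d\omega$, where $\phi_\omega(s)=\mathrm{Re}(\hat g(\omega)e^{i\|\omega\|s})$. For $|s|\le r=\sqrt k$, Taylor's formula reads

$$\phi_\omega(s)=\phi_\omega(-r)\sigma(1)+\phi_\omega'(-r)\sigma(s+r)+\int_{-r}^r\phi_\omega''(t)\sigma(s-t)\,dt.$$

On the cube, $g$ is thus an integral of neurons. Their total size $A$ is finite because $\int(1+\|\omega\|)^2\|\hat g(\omega)\|\,d\omega<\infty$. The vector of the $p$ values of $g$ therefore lies in the convex hull of the value vectors of single neurons with $\|v\|\le A$. These vectors form a compact subset of $\mathbb R^{pl}$, and Carathéodory's theorem completes the proof. □

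**Lemma 3.** Let $A,\Gamma\ge1$.

(a) A scalar shallow network $E\ge0$ on $X$, with $p$ neurons and size at most $A$, has an amplifier of gain $\Gamma$ with $p+1$ neurons and cost at most $(A\Gamma T)^{2/(T-3)}+2/T$.

(b) Fixed affine functions $E_1,\dots,E_k:X\to[0,1]$ have an amplifier of gain $T$ with $T+3k$ neurons and cost at most $1+CT^{-1/k}\log T$.

(c) Given an amplifier of gain $\Gamma$ and a shallow network $D$ of size at most $A$, adding the neurons of $D$ gives an RNN with output $D(E_1(x),\dots,E_k(x))$. The added cost is at most $2A/\Gamma$.

**Proof.** (a) Write $E=\sum_iv_i\sigma(w_i^\top x+\beta_i)$ and put $\alpha_i=(|v_i|/(AT))^{1/2}$. Use neurons with pre-activations $\alpha_i(w_i^\top x+\beta_i)$. One further neuron reads them with weights $\mathrm{sign}(v_i)\alpha_i$ and reads itself with weight $\rho=(A\Gamma T)^{1/(T-3)}$. At time $T-1$ it holds $(AT)^{-1}E(x)\sum_{t=0}^{T-3}\rho^t$. The cost is at most $\rho^2+2\sum_i\alpha_i^2\le\rho^2+2/T$.

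(b) We pass the signals through one loop in turn. Earlier signals are amplified for longer, to offset their decay in storage. For now, allow a time-dependent bias $b_t$. Since $X$ is bounded, any neuron can then be switched off at prescribed times by a sufficiently negative bias.

Put $\varepsilon=T^{-1/2}$, $q=\lfloor(T-1)^{1/k}\rfloor\ge8$, $\rho=T^{6/q}$ and $t_i=T-q^i$ for $i=0,\dots,k$. Use a loop neuron $\mathsf L$ and, for $i=1,\dots,k$, neurons $\mathsf I_i,\mathsf O_i,\mathsf M_i$. In the pre-activations below, neuron values are those of the previous step.

| Neuron | Pre-activation when on | Times at which it is on |
|---|---|---|
| $\mathsf I_i$ | $\varepsilon E_i(x)$ | $t_i$ |
| $\mathsf L$ | $\rho\mathsf L+\varepsilon\sum_i\mathsf I_i$ | $t_i+1,\dots,t_{i-1}-2$, for each $i$ |
| $\mathsf O_i$ | $\varepsilon\mathsf L$ | $t_{i-1}-1$ |
| $\mathsf M_i$ | $\varepsilon\mathsf M_i+\varepsilon\mathsf O_i$ | all |

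The loop holds $\varepsilon^2E_i$ at time $t_i+1$. The memory $\mathsf M_i$ holds $\varepsilon^4\rho^{q^i-q^{i-1}-3}E_i$ at time $t_{i-1}$ and then decays. At time $T-1$ it holds $\Gamma_iE_i$, where

$$\Gamma_i=\varepsilon^{3+q^{i-1}}\rho^{q^i-q^{i-1}-3}\ge\varepsilon^{4q^{i-1}}\rho^{q^i/2}=T^{q^{i-1}}\ge T.$$

The cost is at most $\rho^2+C/T\le1+CT^{-1/k}\log T$.

It remains to make the bias constant. Add neurons $\mathsf Q_1,\dots,\mathsf Q_{T-1}$, where $\mathsf Q_1$ has bias $B>0$ and $\mathsf Q_{i+1}$ reads $\mathsf Q_i$ with weight $1/T$. Then $\mathsf Q_i$ equals $BT^{1-i}$ from time $i$ onward and is zero before. Give the original neurons the bias $b_1$, and let them read $\mathsf Q_i$ with weights $(b_{i+1}-b_i)T^{i-1}/B$. At time $t$, these terms sum to $b_t$. For large $B$, the added cost is at most $2/T$.

(c) Write $D=\sum_iv_i\sigma(w_i^\top\zeta+\beta_i)$ with $v_i\ne0$, and put $\alpha_i=(\Gamma\|v_i\|)^{1/2}$. New neuron $i$ reads the $l$th amplified signal with weight $\alpha_iw_{il}/\Gamma_l$. It has bias $\alpha_i\beta_i$ and output weight $v_i/\alpha_i$. The new recurrent weights and the new output weights each cost at most $A/\Gamma$. □

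In what follows,

$$\eta_k=CT^{-1/k}\log T,\qquad \kappa_m=(CT^2m^2\log m)^{2/(T-3)}+C/T. \tag{6}$$

We absorb the term $1/T$ of Eq. (5) into these quantities by enlarging $C$.

**Lemma 4.**

(a) Every design has a fully-connected interpolant of cost at most $1+\eta_d$.

(b) Every design has a partially-connected interpolant of cost at most $N+\eta_{d_*}$.

(c) With probability at least $1-\delta$, a random design has a partially-connected interpolant of cost at most $\kappa_m$. If $u_1$ is continuous, then with probability at least $1-\delta$, a design with step tests has a fully-connected interpolant of cost at most $\kappa_m$.

**Proof.** For a group of continuous coordinates $z_1,\dots,z_k$ and two-level coordinates $y_1,\dots,y_r$, define its *code* to be

$$\Big(z_1+\sum_{i=1}^r2^iy_i,\ z_2,\dots,z_k\Big),$$

rescaled affinely into the unit cube. If $k=0$, keep only the sum. The code has $\max(1,k)$ components. Different settings of the $y_i$ give disjoint compact boxes, and on each box the original coordinates are affine functions of the code.

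(a) Let $E$ be the code of all of $x$. Assumption 1 and smooth cutoffs around the boxes give $\Psi=g\circ E$ on $X$, with $g$ smooth and compactly supported. Lemma 2 interpolates $g$ on $E(S)$ by a shallow network whose size is bounded independently of $S$. Apply Lemma 3(b) and (c).

(b) Let $E^j$ be the code of $x_j$, and place its amplifier in block $j$. As before, $\Psi_j=g_j(E^1,\dots,E^j)$ with $g_j$ smooth and compactly supported. Place the shallow interpolant of $g_j$ in block $j$. It reads only blocks $1,\dots,j$, so the network is partially-connected. Summing the costs gives the claim.

(c) Put $\ell(x)=1+z$ for a random design, and $\ell(x)=\sum_jj(1+u_j)$ for a design with step tests. Enumerate $S$ as $x^{(i)}$, and set $a_i=\ell(x^{(i)})$ and $r_i=\min_{k\ne i}|a_i-a_k|$.

If a pair contains a random point, then $|a_i-a_k|$ has density at most 1 on a bounded interval. For two step tests, $|a_i-a_k|\ge2$. Let $\tau=\delta/|S|^2$. Some pair is closer than $\tau$ with probability at most $\delta/2$, and

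$$\mathbb E\sum_{i\ne k}\frac{\mathbf 1\{|a_i-a_k|\ge\tau\}}{|a_i-a_k|}\le|S|^2\log(C/\tau).$$

By Markov's inequality, $\sum_i1/r_i\le Cm^2\log m$ with probability at least $1-\delta$. On this event, the sum of hat functions

$$D(a)=\sum_i\Psi(x^{(i)})\,\frac{\sigma(a-a_i+r_i)-2\sigma(a-a_i)+\sigma(a-a_i-r_i)}{r_i} \tag{7}$$

has size at most $A=Cm^2\log m$ and satisfies $D(a_i)=\Psi(x^{(i)})$.

Apply Lemma 3(a) to $\ell=\sigma(\ell)$, which has bounded size, with gain $AT$. Then apply Lemma 3(c) to $D$. The cost is at most $\kappa_m$. For a random design the network reads only $z$, so all its neurons can be placed in block 1, which every output may read.

All three constructions use $O(m+T)$ neurons, as Assumption 4 permits. □

**Lemma 5.** With probability at least $1-\delta$, every point of $X$ is within $C(\log m/m)^{1/d}$ of $S$. If $\lambda\le m^{-3}$, every trained network has error at most $C/m$ at each training point. Under both conditions, an $L$-Lipschitz trained network satisfies

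$$\nu(f)\le C(L+1)(\log m/m)^{1/d}. \tag{8}$$

**Proof.** The first claim is trivial for bounded $m$. Otherwise, partition $X$ into at most $m$ cells of diameter at most $C(\log m/m)^{1/d}$ and probability at least $\log(m/\delta)/m$. Each cell is missed with probability at most $\delta/m$. The second claim follows from Eq. (5) and Lemma 4(a) and (b). For the third, compare each point with the nearest training point and use that $\Psi$ is Lipschitz. □

### 4.2. Fully-connected RNN generalization error

**Theorem 1.** Let $0<\lambda\le m^{-3}$. For either design, with probability at least $1-\delta$, every trained fully-connected RNN satisfies

$$\nu(f)\le\exp\big(CT^{1-1/d}\log T\big)\,(\log m/m)^{1/d}. \tag{9}$$

In particular, $\nu(f)\le T^C\log m/m$ when $d=1$.

**Proof.** Lemma 4(a) and Eq. (5) give $K\le1+\eta_d$. By Lemma 1(a), the Lipschitz constant is at most $Te^{\eta_d(T+1)/2}$. Apply Eq. (8). □

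### 4.3. Partially-connected RNN generalization error

**Theorem 2.** Consider a random design.

(a) Let $m\le cT^{-3/2}N^{T/4}$. With probability at least $1-\delta$, for every $\lambda>0$, every trained partially-connected RNN satisfies

$$R(f)\ge1/3. \tag{10}$$

(b) Suppose that $d=1$ and every $u_j$ is two-level. Let $m\ge T^CN^{T/4}$ and $0<\lambda\le m^{-3}$. With probability at least $1-\delta$, every trained partially-connected RNN satisfies $\nu(f)\le T^C\log m/m$.

**Proof.** (a) The inequality $\kappa_m<N$ is equivalent to

$$CT^2m^2\log m<(N-C/T)^{(T-3)/2}.$$

The right side is at least a constant times $N^{T/2}$, and $\log m\le T\log N$. The inequality therefore holds in the stated range if $c$ is small. On the event of Lemma 4(c), Eq. (5) gives $K<N$ for every $\lambda$. Hence $K_j<1$ for some $j$.

Put $e=f_j-\Psi_j$. Draw $x\sim\mu$, and obtain $x'$ by redrawing $u_j$ independently. Lemma 1(b) and Assumption 2 give $\|e(x)-e(x')\|\ge|u_j-u_j'|$. Given the other coordinates, $e(x)$ and $e(x')$ are independent and identically distributed. Thus

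$$2R(f)\ge\mathbb E\|e(x)-e(x')\|^2\ge2\,\mathrm{Var}(u_j)\ge2/3.$$

(b) Lemma 4(b) and Eq. (5) give $K\le N+\eta_1$. By Lemma 1(a), $f-\Psi$ is Lipschitz with a deterministic constant $L_0=T^{C'}N^{T/2}$. Call two points a *$j$-pair* if they have opposite $u_j$, agree in the other two-level coordinates, and satisfy $|z-z'|\le1/L_0$.

We first show that $S$ contains such pairs. Any fixed point forms a $j$-pair with a random point with probability between $c/L_0$ and $C/L_0$. Let $p$ be the probability for two random points. Take two disjoint groups of $k=\lfloor m/2\rfloor$ samples, and let $Z$ count the $j$-pairs with one point in each group. Pairs with no common point are independent, so

$$\mathbb EZ=k^2p,\qquad \mathrm{Var}\,Z\le k^2p+Ck^3p/L_0.$$

Chebyshev's inequality gives $\mathbb P(Z=0)\le CL_0/m^2+C/m$. In the stated range of $m$, this is at most $\delta/(2N)$. So with probability at least $1-\delta/2$, $S$ contains a $j$-pair for every $j$.

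Let $(x,x')$ be a $j$-pair in $S$, and let $\tilde x$ be $x$ with $u_j$ reversed. By Lemma 5, the errors at $x$ and $x'$ are at most $1/2$. The error at $\tilde x$ is then at most $3/2$. Assumption 2 gives

$$\|f_j(x)-f_j(\tilde x)\|\ge4-2=\|x-\tilde x\|,$$

so $K_j\ge1$ by Lemma 1(b). As this holds for every $j$, Lemma 1(c) improves the Lipschitz constant of $f$ to $T^Ce^{\eta_1T/2}$, which is polynomial in $T$. Apply Eq. (8) with $\delta/2$. □

**Remark 1.** In the setting of Theorem 2(b), the trained partially-connected RNN has $K\ge N$, while the trained fully-connected RNN has $K\le1+o(1)$. Zeroing entries of a given matrix lowers its norm, but training with those entries fixed at zero can raise it. The closeness of trained weights supposed by Alhajeri et al. (2023) therefore fails here.

**Remark 2.** For $d=1$, Theorems 1 and 2 remain true if $\|b\|^2/T^2$ is added to the cost. This is the bias-free RNN of Alhajeri et al. (2023), with a constant input of value $T$ available to all blocks. Only Lemma 4 needs to be changed.

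In its parts (a) and (b), all codes are scalar, so Lemma 3(a) with $\Gamma=T$ can replace Lemma 3(b). In part (c), replace the labels in Eq. (7) by the scalar codes $E(x^{(i)})$. Amplify this nonnegative function of $z$ with gain $T$, and decode it with the shallow network of part (a). In each case $\|b\|^2\le CT$, so the bounds (6) are unchanged. For $d\ge2$, our proof of Theorem 1 does use very large biases.

### 4.4. Generalization error with step tests

The proof of Theorem 2(b) shows what a smaller random design lacks: pairs of experiments that isolate each input. Step tests supply these pairs directly.

**Theorem 3.** Consider a design with step tests.

(a) Let $m\ge C$ and $0<\lambda\le m^{-3}$. With probability at least $1-\delta$, every trained partially-connected RNN satisfies

$$\nu(f)\le\exp\big(CT^{1-1/d_*}\log T\big)\,(\log m/m)^{1/d}. \tag{11}$$

(b) Suppose that $u_1,u_2$ are continuous and $m\le e^{c\sqrt T}$. With probability at least $1-\delta$, for every $\lambda>0$, every trained fully-connected RNN satisfies $\nu(f)\ge c$.

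**Proof.** (a) By Lemma 5, the errors at the step tests are at most $1/2$. The $j$th step therefore changes $f_j$ by at least 3, and Lemma 1(b) gives $K_j\ge1$. Lemma 4(b) and Eq. (5) give $K\le N+\eta_{d_*}$. Apply Lemma 1(c) and Eq. (8).

(b) Fix $x^*\in X$ with $u_1=u_2=0$. For $v\in\mathbb R^2$, write $x^*+v$ for the point with $(u_1,u_2)=v$. Since $\partial\Psi_1/\partial u_2=0$, Assumption 2 implies that $\partial\Psi/\partial v$ has rank two at $x^*$. Let $P$ be a left inverse, and choose $r\in(0,1]$ such that

$$\|P(\Psi(x^*+v)-\Psi(x^*))-v\|\le r/4\qquad\text{for }\|v\|\le r.$$

Set $c_1=\min\{1/2,\ r/(12\|P\|)\}$, $c_2=\sqrt{c_1/2}$ and $\eta=c_2/\sqrt T$. For small enough $c$, Lemma 4(c) and Eq. (5) give $K\le1+\eta$ with probability at least $1-\delta$. Suppose for contradiction that such a network has $\nu(f)\le c_1$.

*Step 1: $U$ is nearly of rank one.* Changing $u_1$ from $-1$ to $1$ changes $f$ by at least 3. The constant in Lemma 1(a) is therefore at least $3/2$. Let $a=\|U\|$. If $a<1$, then $\|V\|\|W\|\ge\frac32(1-a)$, and hence

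$$1+\eta\ge a^2+3(1-a)\ge2-a.$$

So $a^2\ge1-2\eta$ in every case. If $s_2$ is the second singular value of $U$, it follows that

$$s_2^2+\|V\|^2+\|W\|^2\le3\eta. \tag{12}$$

*Step 2: the last inputs have little effect.* Let $q=\lfloor c_1/\eta\rfloor<T$. Let $g(v)$ be the output when the network receives $x^*+v$ for $T-q$ steps and $x^*$ for the last $q$ steps. For $\|v\|\le r$, the recursion of Lemma 1(a) and Eq. (12) give

$$\|g(v)-f(x^*+v)\|\le\|V\|\|W\|\,q(1+\eta)^{q/2}\le\tfrac32c_1e^{1/4}\le2c_1.$$

Thus $\psi(v)=P(g(v)-\Psi(x^*))$ satisfies $\|\psi(v)-v\|\le r/4+3c_1\|P\|\le r/2$.

For $\|y\|\le r/2$, the map $v\mapsto y+v-\psi(v)$ sends the disc of radius $r$ into itself. By Brouwer's theorem, the image of that disc under $\psi$ contains the disc of radius $r/2$. Now $\psi$ is affine on each of finitely many activation regions. Comparing areas, its linear part $Y$ has $|\det Y|\ge1/4$ on some region.

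*Step 3: the last steps contract area.* On each region,

$$Y=PV(D_TU)\cdots(D_{T-q+1}U)H,$$

where the $D_t$ are diagonal 0–1 matrices and $H$ is the linear part of $v\mapsto h_{T-q}$. We have $\|H\|\le Te^{\eta T/2}$ and $\|V\|\le1$. The product of the two largest singular values is submultiplicative. For $U$ it is at most $\sqrt{3\eta(1+\eta)}\le1/e$. Therefore

$$|\det Y|\le\|P\|^2T^2e^{\eta T-q}\le\|P\|^2T^2e^{1-c_2\sqrt T}<1/4$$

for large $T$. This contradicts Step 2. □

**Remark 3.** If the continuous variables are exactly $u_1,\dots,u_N$, then $d_*=1$, and Theorem 3 gives a superpolynomial advantage to the partially-connected RNN. For $N=2$, Theorem 1 shows that the exponent $\sqrt T$ is optimal up to a factor $\log T$. We have not proved Theorem 3(b) for the mean squared error $R$.

## 5. Consequence for model predictive control

A predictive controller relies on the model's response to the manipulated inputs. With too few random samples, the partially-connected model loses this response in every downstream unit.

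**Corollary 1.** Consider a random design with $C\le m\le e^{cT}$ and $0<\lambda\le m^{-3}$. With probability at least $1-\delta$, every trained partially-connected RNN fits each training point to within $C/m$, and satisfies

$$\|f_j(x)-f_j(x')\|\le\frac{C\log(mT)}{T}\,|u_j-u_j'| \tag{13}$$

whenever $j\ge2$ and $x,x'$ differ only in $u_j$.

**Proof.** Take the events of Lemma 4(c) and Lemma 5, each with $\delta/2$. Lemma 5 gives the training errors. Choose two points of $X$ that differ only in $u_1$, by 2, and replace them by their nearest training points. For $m\ge C$, these are at distance at most 3, while their values of $f_1$ differ by at least 3. Since $f_1$ depends only on $x_1$, Lemma 1(b) gives $K_1\ge1$.

Hence $K_j\le\kappa_m-1\le C\log(mT)/T<1$ for $j\ge2$. Apply Lemma 1(b) again. □

The true gain is at least 2, whereas the gain in Eq. (13) tends to zero when $\log m=o(T)$. An MPC using this model therefore predicts that $u_N$ has almost no effect over the next sampling period. The training error does not reveal this, but a step test of the model does.

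## 6. Application

We verify the assumptions for the two reactors of Alhajeri et al. (2023, Eq. (46) and Table 1), with $\Delta=0.01$ h and an intermediate flow of 5 m³/h. Write $\Theta_j$ for temperature and $C_{A,j}$ for concentration, and set the heat inputs to $Q_j=5\times10^5u_j$ kJ/h.

The reaction terms cancel in $w_j=\Theta_j+aC_{A,j}$, where $a=-\Delta H/(\rho C_p)\approx49.8$ K m³/kmol. With $w_0$ the feed value and $\gamma=5\times10^5/231$ K/h,

$$\dot w_1=5w_0-5w_1+\gamma u_1,\qquad \dot w_2=5w_0+5w_1-10w_2+\gamma u_2. \tag{14}$$

The gains from $u_j$ to $w_j(\Delta)$ are $\gamma(1-e^{-0.05})/5$ and $\gamma(1-e^{-0.1})/10$. Both exceed 20.5 K. Measure the outputs in units of 5 K and 0.1 kmol/m³. Then $w_j$ has gradient norm below 7.1 with respect to the outputs, and Assumption 2 holds because $20.5/7.1>2$.

On a compact box of initial states with positive concentrations and temperatures of at least 300 K, the trajectories remain bounded and the temperatures remain positive over one period. Assumption 1 follows from smooth dependence on initial conditions and parameters.

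The better architecture for this process thus depends on the experiments:

1. If all four initial states and both heat inputs are sampled uniformly, then $d=6$. The fully-connected RNN needs at most $e^{O(T^{5/6}\log T)}$ samples, and the partially-connected RNN needs at least $c\,2^{T/4}/T^{3/2}$.
2. If the heat inputs are sampled at their bounds and $\Theta_1(0)$ is the only initial state that varies, the two sample sizes are $T^{O(1)}$ and $2^{T/4}T^{\pm O(1)}$.
3. If the initial state is fixed, the heat inputs are continuous and three step tests are added, the order reverses in worst-case error. The fully-connected RNN needs at least $e^{c\sqrt T}$ samples, and the partially-connected RNN needs $T^{O(1)}$.

These statements are asymptotic in $T$. They do not contradict the simulations of Alhajeri et al. (2023), which use narrow tanh networks, the Adam optimizer and 20 integration steps per period.

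## 7. Conclusion

For wide ReLU RNNs with held inputs, trained with weight decay on end-of-period states from random experiments, the correct series structure raises the sample requirement from subexponential to exponential in the number of internal steps. With one continuous variable and two-level inputs, it rises from polynomial to $N^{T/4}$, up to polynomial factors. Adding $N+1$ step tests removes the exponential cost and can reverse the comparison.

The results concern near-global minimizers, which gradient methods need not find. The behavior of those methods, the effect of training on whole trajectories, and the exact fully-connected rate for $d\ge3$ remain open.

## References

Al-Ghattas, O., 2026. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Alhajeri, M.S., Alnajdi, A., Abdullah, F., Christofides, P.D., 2023. On generalization error of neural network models and its application to predictive control of nonlinear processes. Chem. Eng. Res. Des. doi:10.1016/j.cherd.2022.12.001.

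Barron, A.R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory 39, 930–945.

Chen, M., Li, X., Zhao, T., 2019. On generalization bounds of a family of recurrent neural networks. arXiv:1910.12947.

Cheng, X., Huang, K., Ma, S., 2024. Generalization and risk bounds for recurrent neural networks. arXiv:2411.02784.

Fathollah Pour, A., Ashtiani, H., 2023. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423.

Jacot, A., 2023. Implicit bias of large depth networks: a notion of rank for nonlinear functions. In: International Conference on Learning Representations. arXiv:2209.15055.

Klusowski, J.M., Barron, A.R., 2018. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. IEEE Trans. Inf. Theory 64, 7649–7656.

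Koiran, P., Sontag, E.D., 1998. Vapnik–Chervonenkis dimension of recurrent neural networks. Discrete Appl. Math. 86, 63–79.

Parkinson, S., Ongie, G., Willett, R., Shamir, O., Srebro, N., 2024. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.

Savarese, P., Evron, I., Soudry, D., Srebro, N., 2019. How do infinite width bounded norm networks look in function space? In: Conference on Learning Theory.

Timor, N., Vardi, G., Shamir, O., 2023. Implicit regularization towards rank minimization in ReLU networks. In: Algorithmic Learning Theory.

Warmuth, M.K., Kotłowski, W., Amid, E., 2020. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625.

Wu, Z., Rincon, D., Christofides, P.D., 2020. Process structure-based recurrent neural network modeling for model predictive control of nonlinear processes. J. Process Control 89, 74–84.

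Wu, Z., Rincon, D., Gu, Q., Christofides, P.D., 2021. Statistical machine learning in model predictive control of nonlinear processes. Mathematics 9, 1912.
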